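# A Two-Thirds Law for Slack Rescaling in Sequence Labeling SVMs, and a Trichotomy for Interaction Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact inference for slack rescaling costs more than inference for margin rescaling, and the expense is usually justified by the hope of better predictions. We determine, up to constants, the worst-case accuracy of exact slack-rescaled training. The setting is the population limit, with the potentials of each input chosen freely. Let β be the Bayes error per site. Margin rescaling has error at most 2β. For slack rescaling with the Hamming loss on chains of order ℓ ≥ 1, we prove that the worst-case error is Θ(min{β^{1/2}, (ℓβ²)^{1/3}}). We also obtain the tight rate for every fixed positive power of the Hamming loss. For classes of interaction graphs closed under subgraphs and disjoint unions, the Hamming loss admits exactly three worst-case rates, β, β^{2/3} and β^{1/2}, and the component sizes and the growth of balls decide which one occurs. The first-order lower bound persists for a regularized binary hidden Markov SVM with a large enough sample and constant C, on data where margin rescaling is Bayes optimal.**

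***Index Terms*—Label sequence learning, structural support vector machines (SVM), slack rescaling, margin rescaling, decomposability, Bayes error, lower bounds.**

## I. Introduction

A structural SVM learns to predict a labeling by minimizing a convex bound on a loss function. The loss can enter this bound additively, which gives *margin rescaling*, or multiplicatively, which gives *slack rescaling* [2], [3]. The multiplicative version has a reputation for higher accuracy [4], but its inference problem is harder. For label sequences, Bauer, Görnitz, Biegler, Müller and Kloft [1] solved this problem exactly, in time quadratic in the sequence length. Their framework has two design choices: the order $\ell$ of decomposability of the feature map, and a function $h$ applied to the Hamming loss. Later algorithms cover further structures and losses [5], [6].

The experiments in [1] show a gain over margin rescaling of at most 0.7 percentage points, which leaves open what exact slack rescaling can achieve and whether other choices of $\ell$ and $h$ help. Structured hinge losses are known to be inconsistent in general [7]–[9], and conditions for the consistency of margin rescaling are studied in [10], [11]. Neither surrogate is uniformly the tighter convex extension [12], and generalization bounds cover both [13]. To our knowledge, the published literature does not determine how far the slack-rescaled predictor of a chain model can be from the Bayes error.

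In this paper we settle that question for every order $\ell\ge1$ and every power $h(k)=k^\alpha$ with $\alpha>0$. We work in the population limit and let each input have its own potentials. If the Bayes error per site is at most $\beta$, the worst-case error over all sequence lengths is

$$\Theta\Big(\min\Big\{\beta^{\frac1{1+\alpha}},\ \big(\ell^{\alpha}\beta^{1+\alpha}\big)^{\frac1{1+\alpha+\alpha^2}}\Big\}\Big),$$

with constants depending only on $\alpha$. In the standard case $\ell=\alpha=1$ this is $\Theta(\beta^{2/3})$. In the same setting, margin rescaling has error at most $2\beta$. Exact slack rescaling can therefore at most halve the error, and it can increase it by an unbounded factor.

We then identify the property of chains that produces this exponent, namely that their balls grow linearly. For $\alpha\le1$ this leads to a classification of all classes of interaction graphs that are closed under subgraphs and disjoint unions. Only three exponents occur, and chains of fixed positive order have the middle one.

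Section II fixes the setting. Section III derives the upper bounds from an exchange property of most violating labelings. Section IV constructs data attaining them and states the tight results. Section V concludes, and the longer proofs are in the appendices.

## II. Rescaled Training in a Nutshell

Let $\Sigma$ be a finite alphabet containing $0$ and $1$. We write $\Delta$ for the Hamming distance on $\Sigma^T$, and $\Delta_I$ for the distance on a set $I$ of sites. Fix an observation sequence, and let $P$ be the conditional distribution of its labeling $Y$. The *error* of a prediction $z\in\Sigma^T$ is

$$\operatorname{err}(z)=\mathbb E\,\Delta(Y,z)/T .$$

A minimizer $y^*$ is a *Bayes labeling*, and $\beta(P)=\operatorname{err}(y^*)$ is the *Bayes error*.

All our upper bounds are concave in $\beta(P)$. By Jensen's inequality they remain valid on average over inputs, provided the model can choose its scores separately for each input.

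### A. Decomposable Scores

**Definition 1 (Decomposability over a graph).** *Let $G$ be a graph on the sites $\{1,\dots,T\}$. We denote by $\mathcal F(G)$ the linear space of scores $g:\Sigma^T\to\mathbb R$ that are sums of terms, each depending only on the labels in one clique of $G$.*

**Example 1.** *In the* chain of order $\ell$, *distinct sites $s,t$ are adjacent if $|s-t|\le\ell$. Then $\mathcal F(G)$ consists of the scores produced by the additively decomposable feature maps of order $\ell$ in [1, Definition 1].*

### B. Slack Rescaling

Fix $\alpha>0$ and put

$$p=1+\alpha,\qquad q=1+\alpha+\alpha^2=p^2-\alpha .$$

Unless stated otherwise, the constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$. In particular, they do not depend on $\Sigma$.

The population objective of slack rescaling with the loss $\Delta^\alpha$ is

$$R_s(g)=\mathbb E\max_{y'\in\Sigma^T}\ \Delta(Y,y')^\alpha\,\big(1+g(y')-g(Y)\big). \tag{1}$$

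It is nonnegative, convex and piecewise linear, so it attains its minimum on $\mathcal F(G)$. A *slack prediction* is any highest-scoring labeling of any minimizer.

Given a true labeling $y$, we call $1+g(y')-g(y)$ the *violation* of $y'$. Its product with $\Delta(y,y')^\alpha$ is the *value* of $y'$. A labeling of maximal value is a *response* to $y$; this is what loss augmented inference computes. The labeling $y$ itself has value zero and violation one, so every response has nonnegative violation.

### C. Margin Rescaling

Our baseline is margin rescaling with the Hamming loss,

$$R_m(g)=\mathbb E\max_{y'\in\Sigma^T}\ \big[\Delta(Y,y')+g(y')-g(Y)\big].$$

The following facts are essentially known; see [10] for unrestricted scores.

**Proposition 1.** *Let $g$ minimize $R_m$ over a linear space that contains $\Delta(y^*,\cdot)$ up to an additive constant, and let $z$ maximize $g$. Then $\operatorname{err}(z)\le2\beta(P)$. If $P(y^*)>1/2$, then $z=y^*$.*

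*Proof:* Let $B=T\beta(P)$. The triangle inequality gives $R_m(-\Delta(y^*,\cdot))=2B$, so $\mathbb E\,\Delta(Y,z)\le R_m(g)\le2B$.

Let $\xi\ge0$ be the loss of $g$ at $y^*$. The loss at any $y$ is at least $\Delta(y,y^*)+g(y^*)-g(y)\ge2\Delta(y,y^*)-\xi$. Hence $R_m(g)\ge2B+(2P(y^*)-1)\xi$. If $P(y^*)>1/2$, then $\xi=0$, and $y^*$ is the unique maximizer of $g$. □

## III. Error Guarantees

### A. Properties of Responses

We first write the duality of structural SVMs [2] in terms of random pairs, as [10] does for margin rescaling.

**Definition 2 (Balanced pair).** *A random pair $(Y,Y')$ with $Y\sim P$ and $K=\Delta(Y,Y')$ is **balanced** if*

$$\mathbb E\big[K^\alpha\big(\varphi(Y')-\varphi(Y)\big)\big]=0\qquad\text{for all }\varphi\in\mathcal F(G). \tag{2}$$

**Lemma 1.** *A score $g\in\mathcal F(G)$ minimizes $R_s$ if and only if there is a balanced pair in which $Y'$ is almost surely a response to $Y$ under $g$. In that case, $Y'$ is almost surely a response to $Y$ under every minimizer.*

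*Proof:* The subgradients of (1) at $g$ are the linear forms on the left of (2), where $Y'$ is a randomized response. This proves the equivalence. For such a pair and any $\tilde g\in\mathcal F(G)$,

$$R_s(\tilde g)\ge\mathbb E\big[K^\alpha(1+\tilde g(Y')-\tilde g(Y))\big]=\mathbb EK^\alpha=R_s(g).$$

Equality requires $Y'$ to be almost surely a response under $\tilde g$. □

The objective (1) does not decompose over the graph. Its responses nevertheless satisfy a local inequality.

**Lemma 2 (Exchange).** *Let $z$ maximize $g\in\mathcal F(G)$, and let $y'$ be a response to $y$. Every connected component $I$ of the subgraph induced by $\{t:y'_t\ne z_t\}$ satisfies*

$$\Delta_I(y,z)\le\Delta_I(y,y').$$

*In particular, $\Delta(y,z)\le\Delta(y,y')$.*

*Proof:* The claim is trivial if $y=z$. Otherwise $z$ has positive value, so $y'$ has positive violation.

Swap the labels of $y'$ and $z$ on $I$, turning $y'$ into $y''$ and $z$ into $z''$. A clique meets at most one component, so $g(y'')+g(z'')=g(y')+g(z)$. Since $z$ maximizes $g$, we obtain $g(y'')\ge g(y')$. As $y'$ is a response, this forces $\Delta(y,y'')\le\Delta(y,y')$, which is the first claim. Summing over the components gives the second. □

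### B. Upper Bounds

The relevant graph parameter is known, up to normalization, from the study of bandwidth [14].

**Definition 3 (Local density).** *Let $\operatorname{Ball}(t,r)$ be the set of sites within graph distance $r$ of $t$. The **local density** of $G$ is*

$$\rho(G)=\max_{t}\ \max_{r=1,2,\dots}\ |\operatorname{Ball}(t,r)|/r .$$

**Example 2.** *A chain of order $\ell$ has $\rho\le2\ell+1$, whatever its length. Stars, complete binary trees and square grids have unbounded local density.*

**Theorem 1.** *For any graph $G$ and distribution $P$, put $\beta=\beta(P)$. Every slack prediction $z$ satisfies:*

*(a) $\operatorname{err}(z)\le2\beta^{1/p}$.*

*(b) $\operatorname{err}(z)\lesssim\big(\rho(G)^\alpha\beta^p\big)^{1/q}$.*

*(c) If $\alpha\le1$ and each component of $G$ has at most $s$ sites, then $\operatorname{err}(z)\le c(\alpha,s)\,\beta$ for a constant $c(\alpha,s)$.*

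The proof is in Appendix A. Part (a) uses only (2) and $\Delta(Y,z)\le K$. For (b), suppose that $z$ differs from $y^*$ at $D$ sites. Lemma 2 forces the responses to typical labelings to deviate from $y^*$ within one fixed set of $O(\rho D)$ sites. By (2), the noise in the data must balance these deviations within the same set, and this limits $D$.

## IV. Worst-Case Data and Analysis

### A. Data Generation

We identify a binary labeling with the set of sites labeled $1$. Put $\sigma=\alpha/(1+\alpha)$ and fix an integer $\kappa=\kappa(\alpha)$ with

$$\kappa\ge\alpha,\qquad \kappa\ge\frac{24}{\sigma},\qquad\Big(\frac\kappa3\Big)^\alpha\ge\frac{8}{\sigma(1-\sigma)}. \tag{3}$$

Let $n_0=\max\{4,\lceil\kappa^{1/\alpha}\rceil\}$. For integers $m,D\ge1$ and $n\ge n_0$, put

$$\mu=\lceil n^\alpha\rceil\ge\kappa,\qquad L=\kappa D,\qquad M=\mu mL .$$

**Definition 4 (Cascade).** *An $(m,n,D)$**-cascade** in a graph with $T\le2\kappa nM$ sites consists of the following disjoint sets:*

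1. *A connected* hub *$H$ with $1\le|H|\le D$.*
2. *Pairwise non-adjacent sets $U_1,\dots,U_m$ of size $L$. Each is partitioned into connected* pieces, *and every piece is adjacent to $H$. Some of the pieces of $U_1$ form a set $U_0$ of size $2D$.*
3. *Connected sets $V_1,\dots,V_n$ of size $M$ and a connected set $W$ of size $\kappa nM$. These are adjacent neither to each other nor to the sets in 1 and 2.*

*We write $U=\bigcup_jU_j$, $V=\bigcup_iV_i$ and $A=H\cup U_0$.*

A cascade defines a random pair $(Y,Y')$ through the following table. Each listed pair has probability proportional to its weight divided by $\Delta(Y,Y')^\alpha$. The data distribution $P$ is the law of $Y$, and so is supported on four labelings.

| $Y$ | $Y'$ | $\Delta(Y,Y')$ | weight of each pair |
|---|---|---|---|
| $\emptyset$ | $U_j$, $1\le j\le m$ | $L$ | $1$ |
| $U$ | $V_i$, $1\le i\le n$ | $mL+M$ | $1/n$ |
| $A\cup V$ | $A\cup W$ | $(\kappa+1)nM$ | $1/n$ |
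| $A\cup W$ | $A$ | $\kappa nM$ | $1/n$ |

**Theorem 2.** *The distribution of an $(m,n,D)$-cascade satisfies $P(\emptyset)>1/2$ and $\beta(P)\lesssim m^{-p}n^{-q}$. Every slack prediction $z$ has*

$$\operatorname{err}(z)\gtrsim m^{-1}n^{-p}.$$

The proof is in Appendix B. By Proposition 1, margin rescaling is Bayes optimal on every such distribution.

### B. Results

For a class $\mathcal C$ of graphs and $0<\beta\le1/2$, let $\mathcal E_\alpha(\mathcal C,\beta)$ be the supremum of $\operatorname{err}(z)$ over all $G\in\mathcal C$, all $P$ with $\beta(P)\le\beta$, and all slack predictions $z$.

**Theorem 3 (Chains).** *Let $\alpha>0$ and $\ell\ge1$, and let $\mathcal C_\ell$ be the class of chains of order $\ell$ and arbitrary length. Then*

$$\mathcal E_\alpha(\mathcal C_\ell,\beta)\asymp\min\big\{\beta^{1/p},\ (\ell^\alpha\beta^p)^{1/q}\big\}.$$

**Theorem 4 (Trichotomy).** *Let $0<\alpha\le1$, and let $\mathcal C$ be a nonempty class of graphs closed under subgraphs and disjoint unions. With constants depending on $\alpha$ and $\mathcal C$:*

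1. *If the components of the graphs in $\mathcal C$ have bounded size, then $\mathcal E_\alpha(\mathcal C,\beta)=\Theta(\beta)$.*
2. *If the component sizes are unbounded and the local density is bounded, then $\mathcal E_\alpha(\mathcal C,\beta)=\Theta(\beta^{p/q})$.*
3. *If the local density is unbounded, then $\mathcal E_\alpha(\mathcal C,\beta)=\Theta(\beta^{1/p})$.*

Both theorems are proved in Appendix C. Each lower bound is witnessed by a distribution on binary labelings for which *every* slack prediction has the stated error. Neither the choice of minimizer nor tie-breaking can avoid it.

**Example 3.** *For the Hamming loss, the rate is $\beta$ for models of order zero and $\beta^{2/3}$ for graphs of bandwidth at most a fixed $\ell\ge1$. It is $\beta^{1/2}$ for star forests, for forests of maximum degree three, and for subgraphs of the square grid.*

### C. Hidden Markov SVMs on Finite Samples

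The first-order lower bound needs neither position-dependent transitions nor the population limit. Consider the feature map [1, Eq. (13)]. It consists of the indicator of the first label, the transition counts, and $\sum_tx_t\otimes\Lambda(y_t)$, where $\Lambda(y_t)$ is the indicator vector of $y_t$. The SVM minimizes $\frac12\|w\|^2+C\hat R(w)$, where $\hat R$ is the sample version of $R_s$ or $R_m$.

**Proposition 2.** *Let $\alpha=1$ and $\Sigma=\{0,1\}$. For infinitely many $T$ there are an input $x\in\mathbb R^{3\times T}$, a label distribution with Bayes error $\beta>0$, and a constant $C_0$ with the following property. Almost surely, for all large enough i.i.d. samples and all $C\ge C_0$, the margin-rescaled SVM predicts the Bayes labeling, while the slack-rescaled SVM has error*

$$\operatorname{err}\gtrsim\max\{\beta^{2/3},\ \sqrt T\,\beta\}.$$

*Proof:* Use the cascade of Appendix C with $\ell=m=D=1$. Its hub is one site lying between the intervals $U_0$ and $U_1\setminus U_0$. Here $T\asymp n^2$ and $\beta\lesssim n^{-3}$, and every slack prediction has error $\gtrsim n^{-2}$.

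Interchange the two labels on $U_1\setminus U_0$, which preserves all distances. The set $Z$ of Appendix B is now described by $y_t=0$ at the unused sites, together with one constraint for each pair of consecutive sites $s,t$. That constraint is $y_s\le y_t$ if $s$ is the hub or an unused site, and $y_s=y_t$ otherwise.

Penalize these three kinds of constraint by $y_t$, by $|y_s-y_t|+y_s-y_t$, and by $|y_s-y_t|$, respectively. The total penalty is the number of label changes plus a linear function of $y$. Let $x_t$ list the coefficients of $y_t$ in this linear function, in the score $g_0$ of Appendix B, and in $\Delta(y^*,\cdot)$. Up to additive constants, the model then contains $\Delta(y^*,\cdot)$ and the minimizer constructed in Appendix B. Hence Proposition 1 and Theorem 2 apply to its population minimizers.

It remains to show that the SVM returns a population minimizer. This is an instance of exact regularization [15]. Let $R$ be either population objective. Since $R$ is convex and piecewise linear, Hoffman's bound [16] gives $\lambda>0$ such that

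$$R(w)-\min R\ge\lambda\|w-\bar w\|$$

for all $w$, where $\bar w$ is the nearest minimizer. The support is finite, so almost surely $\hat R-R$ is eventually $\lambda/3$-Lipschitz. Comparing the SVM solution $w$ with $\bar w$ yields

$$0\ge\|w-\bar w\|\Big(\tfrac23C\lambda-\tfrac12\big(\|w\|+\|\bar w\|\big)\Big).$$

Comparison with $0$ gives $\|w\|\le\sqrt{2CT}$. Moreover, $\|\bar w\|\le2\|w\|+\|w_0\|$ for any fixed minimizer $w_0$. The bracket is therefore positive for large $C$, and $w=\bar w$. □

### D. Interpretation

In a cascade, the labeling $\emptyset$ is by far the most frequent, yet $A$ outscores it. The frequent examples do not correct this, because their responses are the more distant labelings $U_j$.

Training would normally lower the scores of the $U_j$. The rare labeling $U$ prevents it: its responses $V_i$ are very distant, so slack rescaling gives it a large weight. These responses are spread over $n$ blocks, and so an even rarer labeling suffices to balance them. The Bayes error counts the size of $U$, whereas the weight of $U$ depends on the much larger size of $V_i$.

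A higher order lets a small hub touch more of the sets $U_j$. This is why the worst-case rate deteriorates as $\ell$ grows.

## V. Conclusion and Discussion

We have determined the worst-case population error of slack rescaling with freely chosen potentials, for all chains of positive order and all positive powers of the Hamming loss. The bounds concern exact minimizers, so faster or more precise inference cannot improve them. Raising the order worsens the rate until it reaches $\beta^{1/(1+\alpha)}$. Lowering the power improves it: the square root of the Hamming loss changes the exponent for chains of fixed order from $2/3$ to $6/7$. No fixed positive power gives the constant-factor guarantee of margin rescaling.

These are worst-case statements with unoptimized constants, and they are compatible with the gains observed in [1], [4], [5]. The upper bounds of Theorem 1 assume that the potentials can adapt to each input, and Proposition 1 assumes that the model contains the distance to the Bayes labeling. They do not compare the two methods under an arbitrary misspecified feature map. We also leave open the tight rates for functions $h$ other than powers, and for bounded components when $\alpha>1$.

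## Appendix A
## Proof of Theorem 1

Let $g$ be a minimizer with highest-scoring labeling $z$, and let $(Y,Y')$ be a balanced pair from Lemma 1. Put

$$d=\Delta(Y,y^*),\quad B=\mathbb Ed=\beta T,\quad A=\{t:z_t\ne y^*_t\},\quad D=|A| .$$

**Part (a).** We have $K\le d+\Delta(Y',y^*)$. Applying (2) to $\Delta(\cdot,y^*)$, and then Hölder's inequality, gives

$$\mathbb EK^p\le2\,\mathbb E[K^\alpha d]\le2(\mathbb EK^p)^{\alpha/p}(\mathbb Ed^p)^{1/p}.$$

Since $d\le T$, it follows that

$$\mathbb EK^p\le2^pT^\alpha B. \tag{4}$$

By Lemma 2, $T\operatorname{err}(z)\le\mathbb EK\le2T\beta^{1/p}$.

**Localization.** We have $\operatorname{err}(z)\le\beta+D/T$ and $\beta\le(\rho^\alpha\beta^p)^{1/q}$. For (b) and (c) it therefore suffices to bound $D$, and we may assume $D>4B$. By Markov's inequality, $d\le D/2$ with probability at least $1/2$. On this event $K\ge\Delta(Y,z)\ge D/2$, so

$$\mathbb EK^\alpha\ge\tfrac12(D/2)^\alpha. \tag{5}$$

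Call a nonempty connected set $X$ of sites *dense* if $|X|\le2|X\cap A|$. Let $A^+$ be the union of all dense sets. It contains $A$.

We bound its size by the Vitali covering argument. Repeatedly select a largest dense set disjoint from those already selected. Every dense set meets a selected set $X_i$ that is at least as large. It thus lies in the ball of radius $2|X_i|$ around a fixed site of $X_i$. Hence

$$|A^+|\le\sum_i2\rho|X_i|\le4\rho D. \tag{6}$$

Next, let $y'$ be a response to $y$. We claim that

$$D\le\Delta_{A^+}(y',y^*)+2\Delta_{A^+}(y,y^*). \tag{7}$$

We partition $A^+$ into parts $X$ of three kinds, and show for each that $|A\cap X|\le\Delta_X(y',y^*)+2\Delta_X(y,y^*)$. Below, $I$ ranges over the components in Lemma 2.

*Case 1: $X$ is the set of sites of $A^+$ where $y'$ and $z$ agree.* Then $|A\cap X|=\Delta_X(y',y^*)$.

*Case 2: $X=I$, where $I\subseteq A^+$.* By the triangle inequality and Lemma 2,

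$$|A\cap I|\le\Delta_I(y^*,y)+\Delta_I(y,z)\le\Delta_I(y^*,y)+\Delta_I(y,y')\le2\Delta_I(y,y^*)+\Delta_I(y',y^*).$$

*Case 3: $X$ is a component of $I\cap A^+$, where $I\not\subseteq A^+$.* Since $I$ is connected, $X$ has a neighbor $t\in I\setminus A^+$. The connected set $X\cup\{t\}$ is not dense, so $|X|+1>2|X\cap A|$. Thus $|X\setminus A|\ge|X\cap A|$. At every site of $X\setminus A$, the labeling $y'$ differs from $z$, and $z$ agrees with $y^*$. Therefore $\Delta_X(y',y^*)\ge|X\cap A|$.

This proves (7). Put $d_+=\Delta_{A^+}(Y,y^*)$. The set $A^+$ is not random, so (2) applies to $\Delta_{A^+}(\cdot,y^*)$. Multiplying (7) by $K^\alpha$ and taking expectations gives

$$D\,\mathbb EK^\alpha\le3\,\mathbb E[K^\alpha d_+]. \tag{8}$$

**Part (b).** By (6), $\mathbb Ed_+^p\le(4\rho D)^\alpha B$. Combining (4), (5) and (8) with Hölder's inequality gives

$$D^p\lesssim(T^\alpha B)^{\alpha/p}\,(\rho^\alpha D^\alpha B)^{1/p}.$$

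Raise this to the power $p$ and divide by $D^\alpha$. The result is $D^q\lesssim\rho^\alpha T^{\alpha^2}B^p=\rho^\alpha\beta^pT^q$, as required.

**Part (c).** In this part, hidden constants may also depend on $s$. Call the components of $G$ *cells*. The score $g$ is a sum over cells, and $z$ maximizes each summand.

Let $K_0$ be the least value of $K$ on the support of $(Y,Y')$, attained at $(y_0,y'_0)$. Put

$$Q=D+K_0\ge1,\qquad r=\lfloor2^{1/\alpha}K_0\rfloor+1\lesssim Q .$$

We claim that every pair $(y,y')$ in the support, with violation $u$, satisfies

$$K\lesssim d+Q(1+u). \tag{9}$$

Let $J$ be the set of cells on which $y_0$, $y$ and $z$ coincide while $y'$ differs from them. Since $\Delta(y,z)\le d+D$ and $\Delta(y_0,z)\le K_0$,

$$|J|\ge K/s-d-D-K_0 .$$

Thus (9) holds if $K<2s$ or $|J|<r$. Suppose that neither is the case.

Resetting one cell of $J$ in $y'$ to $z$ raises the score by some $\varepsilon\ge0$, and lowers the distance from $y$ by at most $s$. Since $y'$ is a response, $(K-s)^\alpha(u+\varepsilon)\le K^\alpha u$. As $\alpha\le1$, this gives $\varepsilon\le2su/K$.

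Now modify $z$ by copying $y'$ on $r$ cells of $J$. The new labeling is at distance at least $r$ from $y_0$. Its violation for $y_0$ is at least $\bar u-2sru/K$, where $\bar u=1+g(z)-g(y_0)\ge1$. If $K\ge4sru$, its value is at least $r^\alpha\bar u/2>K_0^\alpha\bar u$. This is impossible, because the response $y'_0$ has value at most $K_0^\alpha\bar u$. Hence $K<4sru$, and (9) follows.

Every dense set lies in a cell meeting $A$, so $d_+\le\min\{d,sD\}$. Applying (2) to $g$ gives $\mathbb E[K^\alpha u]=\mathbb EK^\alpha$. Since $u\ge0$, the event $u>6s$ contributes at most $\frac12D\,\mathbb EK^\alpha$ to the right side of (8). Using (9) on the complementary event, we get

$$D\,\mathbb EK^\alpha\lesssim\mathbb E\big[(d^\alpha+Q^\alpha)\min\{d,sD\}\big]\lesssim Q^\alpha B .$$

The last step uses $\min\{d,sD\}\le d^{1-\alpha}(sD)^\alpha$. Finally, (5) and $K\ge K_0$ give $\mathbb EK^\alpha\gtrsim Q^\alpha$. Therefore $D\lesssim B$. □

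## Appendix B
## Proof of Theorem 2

**Balance.** Let $\varphi\in\mathcal F(G)$, normalized so that $\varphi(\emptyset)=0$. Then $\varphi$ is additive over disjoint non-adjacent sets. The left side of (2) is therefore proportional to

$$\varphi(U)+\Big[\frac{\varphi(V)}n-\varphi(U)\Big]+\frac{\varphi(W)-\varphi(V)}n-\frac{\varphi(W)}n=0 .$$

So the pair in the table is balanced. We now construct a score under which each $Y'$ is a response to $Y$.

**The score.** Let $Z$ consist of the labelings $X\cup X'$, where $X$ is either $A$ or a union of pieces, and $X'$ is a union of some of $V_1,\dots,V_n,W$. Empty unions are allowed. Membership in $Z$ is expressed by constraints on single sites and edges:

- All labels are binary, and the sites outside the cascade are labeled $0$.
- Labels agree along the edges inside $H$, inside each piece, inside each $V_i$, and inside $W$.
- On one edge from the hub to each piece, hub label $1$ forces label $1$ if the piece lies in $U_0$, and label $0$ otherwise.

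Hence some $\psi\in\mathcal F(G)$ vanishes on $Z$ and is positive elsewhere. Any such $\psi$ will do. Put

$$b=1+\frac{m\sigma}2\le2m,\qquad\gamma=\frac{\alpha\sigma}{4\kappa\mu}\le\frac\sigma4 .$$

Define $g_0$ on $Z$ as the sum of the following contributions:

- $+\gamma$ if $X=A$, and $-\sigma|X|/L$ if $X\subseteq U$;
- $-b$ for each $V_i$ that is present;
- $-nb/2$ if $W$ is present.

This extends to a sum of single-site terms, by giving each site of $U$ the coefficient $-\sigma/L$ and one hub site the coefficient $\gamma+2D\sigma/L$. Let $g=g_0-\tau\psi$, with $\tau$ so large that labelings outside $Z$ have negative violation for every true labeling in $Z$. Only competitors in $Z$ then need to be checked.

**A comparison rule.** For a labeling with distance $K>0$ and violation $u>0$, call $\alpha u/K$ its *price*. A competitor with distance $K'$ and violation $u'$ has no larger value if

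$$u'-u\le-\frac{\alpha u}K\,(K'-K). \tag{10}$$

This is clear if $K'=0$ or $u'\le0$. Otherwise, $\log x\le x-1$ gives $\alpha\log(K'/K)+\log(u'/u)\le0$.

*Case 1: $Y=\emptyset$.* The labeling $U_j$ has distance $L$, violation $1-\sigma$ and price $\sigma/L$. Subsets of $U$ satisfy (10) with equality. The labeling $A$ has value at most $2(3D)^\alpha\le(1-\sigma)L^\alpha$ by (3). A labeling containing some $V_i$ or $W$ has violation at most $1+\gamma-b<0$.

*Case 2: $Y=U$.* The violation of $y'$ is $2b-1+g(y')$. Thus $V_i$ has violation $m\sigma/2$ and distance between $M$ and $2M$. Its price is at least $\alpha m\sigma/(4M)=\gamma/D$.

- A competitor containing $W$ or two of the $V_i$ has violation at most $\gamma-1<0$, since $n\ge4$.
- A competitor containing neither $W$ nor any $V_i$ has distance at most $mL$ and violation at most $3m$. Its value is at most that of $V_i$, because $\mu^\alpha\ge6/\sigma$.
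- A competitor $X\cup V_i$ with $X\subseteq U$ has no larger distance and no larger score than $V_i$.
- The competitor $A\cup V_i$ gains $\gamma$ in score and loses $2D-|H|\ge D$ in distance, so (10) holds.

In the two remaining cases, the proposed response has violation $1+nb/2\le nb$ and distance at least $\kappa nM$. Its price is therefore at most

$$\pi=\frac{\alpha b}{\kappa M}\le\frac{2\alpha}{\kappa\mu L}.$$

By (3), we have $3D\pi\le\gamma$, $L\pi\le\sigma$ and $M\pi\le b$. In both cases $Y$ contains $A$ and no other site of $U$. Replacing $A$ by $X\subseteq U$ in the proposed response therefore raises the distance by at most $3D+|X|$, while the score falls by

$$\gamma+\sigma|X|/L\ge\pi\,(3D+|X|). \tag{11}$$

*Case 3: $Y=A\cup V$.* Removing a set $V_i$ from a competitor raises both its distance and its score, so we may assume that none is present. If the competitor contains $W$, then (10) follows from (11). Otherwise its value is at most $(2nM)^\alpha(1+nb)$. This is at most the value of $A\cup W$, because $(\kappa/2)^\alpha\ge2$.

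*Case 4: $Y=A\cup W$.* As in Case 3, we may assume that the competitor does not contain $W$. It then arises from $A$ by possibly replacing $A$ with a subset of $U$, and by adding some of the $V_i$. Each addition raises the distance by $M$ and lowers the score by $b\ge\pi M$. Together with (11), this gives (10).

By Lemma 1, $g$ is a minimizer, and the table lists responses under every minimizer.

**The Bayes error.** The labeling $\emptyset$ has unnormalized mass $mL^{-\alpha}$. Hence

$$\frac{P(U)}{P(\emptyset)}\le\frac1{m(\mu m)^\alpha},\qquad\frac{P(A\cup V)}{P(\emptyset)},\ \frac{P(A\cup W)}{P(\emptyset)}\le\frac1{nm(n\mu m)^\alpha}.$$

These three ratios sum to at most $3\mu^{-\alpha}<1$. So $P(\emptyset)>1/2$, and $\emptyset$ is the Bayes labeling.

The set $U$ has $mL$ sites, and the other two nonempty labelings have at most $2\kappa nM$ sites each. Using $\mu\le2n^\alpha$, we obtain

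$$T\beta(P)\le L(\mu m)^{-\alpha}\big(1+4\kappa\mu n^{-\alpha}\big)\lesssim D\,m^{-\alpha}n^{-\alpha^2}.$$

Since $\kappa nM\le T\le2\kappa nM$, we have $T\asymp Dmn^p$. Therefore $\beta(P)\lesssim m^{-p}n^{-q}$.

**The prediction.** Under every minimizer, $A$ is a response to $A\cup W$. Lemma 2 thus gives $\Delta(A\cup W,z)\le|W|$ for every slack prediction $z$. It follows that $\Delta(\emptyset,z)\ge|A|\ge2D$, and

$$\operatorname{err}(z)\ge P(\emptyset)\,\frac{2D}T\ge\frac DT\gtrsim m^{-1}n^{-p}. \qquad\square$$

## Appendix C
## Proofs of Theorems 3 and 4

All upper bounds follow from Theorem 1 and Example 2. For the lower bounds we embed cascades.

*Proof of Theorem 3:* Put $D=\ell$. We first show that a chain of order $\ell$ and suitable length contains an $(m,n,D)$-cascade if $m=1$ or $2\kappa m\le\ell$.

If $m=1$, begin with three consecutive intervals: $U_0$ of length $2D$, a hub of one site, and $U_1\setminus U_0$ of length $L-2D$. The two outer intervals are the pieces.

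If $m\ge2$ and $2\kappa m\le\ell$, let $H$ consist of the $D$ multiples of $2\kappa m$ among the first $2mL$ sites. This set is connected and is adjacent to every other site in that range. Divide the range into $m$ stretches of length $2L$. Let $U_j$ consist of $L$ non-hub sites among the first $L+D$ sites of stretch $j$. Different $U_j$ are separated by at least $L-D\ge\ell$ sites, so they are non-adjacent. The pieces are single sites, and $U_0$ is any subset of $U_1$ of size $2D$.

In both cases, append the intervals $V_1,\dots,V_n,W$, each preceded by $\ell$ unused sites. The total length is at most $2mL+(n+1)D+(\kappa+1)nM\le2\kappa nM$.

Given $\beta$, choose

$$m=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac\ell{2\kappa},\ \beta^{-1/p}\Big\}\Big\rfloor\Big\}\asymp\min\{\ell,\beta^{-1/p}\}.$$

Let $n\ge n_0$ be the least integer for which Theorem 2 guarantees $\beta(P)\le\beta$. Since $m^p\beta\le1$, we have $n\lesssim(m^p\beta)^{-1/q}$. Every slack prediction then satisfies

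$$\operatorname{err}(z)\gtrsim m^{-1}(m^p\beta)^{p/q}=(m^\alpha\beta^p)^{1/q}\asymp\min\big\{(\ell^\alpha\beta^p)^{1/q},\ \beta^{1/p}\big\}. \qquad\square$$

*Proof of Theorem 4:*

*Case 1: bounded components.* A single site with $P(1)=\beta$ and $P(0)=1-\beta$ forces error at least $\beta$.

*Case 2: unbounded components and bounded local density.* Bounded local density implies bounded degree. Large components therefore contain long paths, so $\mathcal C$ contains all paths. Theorem 3 with $\ell=1$ gives the lower bound $\beta^{p/q}$, since $p/q>1/p$.

*Case 3: unbounded local density.* Fix $m\ge1$. Some graph in $\mathcal C$ has a ball of radius $r\ge1$ with $v\ge128m^2\kappa^2r$ sites. Take a breadth-first spanning tree of this ball, rooted at its center. Choose a power of two $D$ with

$$\frac v{8m\kappa}<D\le\frac v{4m\kappa}.$$

Let $H$ be the set of sites whose subtree has more than $D$ sites. It is connected and contains the root. The sites of $H$ with no child in $H$ have disjoint subtrees, so there are fewer than $8m\kappa$ of them. Each path to the root has at most $2r$ sites, which gives $|H|\le16m\kappa r\le D$.

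The subtrees hanging from $H$ have at most $D$ sites each, and at least $2m\kappa D$ sites in total. By deleting leaves, reduce each to the largest power of two not exceeding its size. At least $m\kappa D$ sites remain. These trimmed subtrees are the pieces.

List the pieces in decreasing order of size. The running total is always a multiple of the size of the next piece, so it never jumps over a multiple of $D$. We thus obtain $m\kappa$ groups of exactly $D$ sites. Assign $\kappa$ groups to each $U_j$, and let two of the groups in $U_1$ form $U_0$. Discard the unused pieces and keep only the tree edges, so that distinct pieces are non-adjacent.

The class contains trees of every size. We may therefore add $V_1,\dots,V_{n_0}$ and $W$ as separate components. The resulting graph lies in $\mathcal C$, has at most $2\kappa n_0M$ sites, and contains an $(m,n_0,D)$-cascade. Choose $m\asymp\beta^{-1/p}$ large enough that Theorem 2 gives $\beta(P)\le\beta$. Every slack prediction then has error $\gtrsim1/m\gtrsim\beta^{1/p}$. □
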